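\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\begin{document}

\title{When a Small Residual Certifies a Supply Function Equilibrium: Lower Bounds for Spline Approximations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yu and Campos-N\'a\~nez compute supply function equilibria by minimizing the residual of the first order conditions over splines, at one price in each knot interval. We determine when a small residual on a fine mesh implies that no firm has much to gain by deviating. If monotonicity is imposed only at the sampled prices, the minimal residual is zero in every market, and it is attained by offers that are almost perfectly competitive at those prices. Suppose instead that the B-spline coefficients are monotone, and that prices are sampled at the same interior positions in every knot interval. Then splines of degree $d\ge2$ certify equilibrium, in all markets and on all meshes, if and only if these positions carry a nonnegative quadrature rule exact for degree $d-1$. The least number of prices per interval is therefore $\lceil d/2\rceil$, and with one price only quadratic splines sampled at midpoints qualify. When the criterion fails, there are nonuniform meshes on which the minimal residual tends to zero in a duopoly that has no equilibrium. We also construct monotone quartic splines with zero residual that converge uniformly to a non-equilibrium.
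\end{abstract}

\section{Introduction}

In the model of Klemperer and Meyer \cite{KM}, each firm commits to a supply function before demand is known. The resulting supply function equilibrium (SFE) has been a standard tool for studying electricity markets since Green and Newbery \cite{GN}. We consider strong equilibria, in which each offer is optimal for every realization of demand. These need not exist; see Anderson \cite{A}.

With asymmetric firms, an SFE usually has to be found numerically. Holmberg \cite{H} solved the first order conditions by shooting. Baldick and Hogan \cite{BH} studied best responses in polynomial form and found stability problems. Anderson and Hu \cite{AH} imposed relaxed optimality conditions on piecewise linear functions and analyzed the convergence of that scheme. Holmberg, Newbery and Ralph \cite{HNR} proved a convergence result for equilibria in step functions.

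Yu and Campos-N\'a\~nez \cite{YC} replaced the piecewise linear functions of \cite{AH} by smooth splines. Their general method minimizes the largest violation $\rho$ of the Karush--Kuhn--Tucker (KKT) conditions at a set of controlled prices. Its attraction is its size, since they use just one price per knot interval. Their Theorem 3 treats quadratic splines in a market that has an equilibrium. It asserts that optimal solutions satisfy the KKT conditions at all prices as the mesh size $|\tau|$ tends to zero, by way of the estimate $\rho=O(|\tau|)$. They conclude that the solutions converge to an SFE, and state that higher orders can be treated similarly.

We ask how far these conclusions can be taken. To our knowledge, neither counterexamples nor a criterion for this program have been published. Several of the ideas we use do have precedents. That first order conditions and monotonicity together give global optimality is known for exact solutions \cite{KM,HNR}, and our positive result is a discrete, quantitative form of that argument. In optimal control, Neuenhofen and Kerrigan \cite{NK1,NK2} give examples in which collocation, or a quadrature of too low an order, misses violations of the constraints, and they use Gauss quadrature as a remedy. The sign alternation of null splines goes back to Birkhoff and de Boor; see \cite{dB76}.

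In Section \ref{sec:program} we show that, with the pointwise monotonicity constraint of \cite[Theorem 3]{YC}, the estimate $\rho=O(|\tau|)$ improves to $\rho=0$ in every market, so that the optimal value carries no information. The rest of the paper uses the stronger constraint, also proposed in \cite{YC}, that the B-spline coefficients be monotone. Section \ref{sec:duopoly} finds the exact factor by which such a spline can overstate its slope at the controlled prices, and builds duopolies with a small residual and no SFE. Section \ref{sec:criterion} proves our main result, a necessary and sufficient condition for the residual to certify equilibrium, and derives lower bounds on the number of prices per knot interval. Section \ref{sec:examples} gives examples, among them exact quartic solutions with a wrong limit in a market that does have an SFE.

\section{Minimizing the Residual of the First Order Conditions}\label{sec:program}

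There are $m\ge2$ firms. Firm $i$ has a capacity $Cap_i>0$ and a convex, nondecreasing, continuously differentiable cost $C_i$. Prices range over $[a,b]$, where $0\le a<b$. Demand is $D(p)+\varepsilon$, with $D$ strictly decreasing, concave and continuously differentiable. The support of $\varepsilon$ is wide enough that every price in $[a,b]$ can clear the market.

A \emph{profile} $s$ consists of nondecreasing functions $s_i:[a,b]\to[0,Cap_i]$. Put
\[
W_i=\sum_{j\ne i}s_j-D,\qquad w_i=W_i'.
\]
Let $p$ and $x$ be continuity points of $s$, and consider the shock at which the market clears at $p$. Firm $i$ can move the price to $x$ by selling $q=s_i(p)+W_i(p)-W_i(x)$, provided that $0\le q\le Cap_i$. It then gains
\begin{equation}\label{eq:gain}
\Gamma=xq-C_i(q)-p\,s_i(p)+C_i(s_i(p)).
\end{equation}
Let $G(s,p)$ be the supremum of these gains over $i$ and $x$, and let $G_\delta(s)$ be the supremum of $G(s,p)$ over continuity points $p\in[a+\delta,b-\delta]$. A continuous profile is an SFE on $[a,b]$ when $G(s,p)=0$ for all $p$. A discontinuous SFE also has $G_\delta(s)=0$, whatever rationing rule is used at its jumps.

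Take knots $a=\tau_0<\dots<\tau_N=b$, and let $|\tau|$ be the length of the longest knot interval. Splines of degree $d\ge2$ are piecewise polynomials of class $C^{d-1}$ on this mesh. A \emph{pattern} is a list $0<\xi_1<\dots<\xi_r<1$. It defines the \emph{controlled prices} $\tau_{k-1}+\xi_l(\tau_k-\tau_{k-1})$. The choice in \cite{YC} is $r=1$ and $\xi_1=1/2$.

Program (4.3) of \cite{YC} minimizes $\rho$ over splines $\hat s_i$ and multipliers $\lambda_{iu},\mu_{iu}\ge0$. Its constraints, for all firms $i$ and controlled prices $u$, are
\begin{equation}\label{eq:program}
\begin{gathered}
\bigl|\hat s_i(u)-\bigl(u-C_i'(\hat s_i(u))-\lambda_{iu}+\mu_{iu}\bigr)w_i(u)\bigr|\le\rho,\\
\lambda_{iu}(Cap_i-\hat s_i(u))\le\rho,\qquad \mu_{iu}\hat s_i(u)\le\rho,\\
\hat s_i(a)\ge0,\qquad \hat s_i(b)\le Cap_i,
\end{gathered}
\end{equation}
where $w_i$ is formed from $\hat s$. One of two further constraints is added. \emph{Pointwise monotonicity} asks that the values of $\hat s_i$ at the controlled prices be nondecreasing. \emph{Full monotonicity} asks that its B-spline coefficients be nondecreasing. We begin with the first.

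\begin{thm}\label{thm:pointwise}
Let $r=1$ and $d\ge2$, and use pointwise monotonicity. For every market, every mesh and every $\eta>0$, the program has a solution with $\rho=0$ that has the following properties.
\begin{enumerate}
\item At each controlled price $u$, the quantity $\hat s_i(u)$ is an optimal output of firm $i$ as a price taker, at some price within $\eta$ of $u$.
\item $\hat s_i(b)<-1/\eta$ for all $i$.
\end{enumerate}
\end{thm}

\begin{proof}
Write $\xi=\xi_1$, and let $u_1<\dots<u_N$ be the controlled prices. We may assume that $2\eta<u_{k+1}-u_k$ for all $k$. Given the Taylor coefficients of orders $0,\dots,d-1$ at the left end of a knot interval, exactly one leading coefficient produces a prescribed value at its controlled price. We can thus build splines from left to right. Starting from zero coefficients at $a$ gives a linear operator $L$ that interpolates arbitrary values at the $u_k$.

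Next start with $z'(a)=1$ and the other coefficients zero, and prescribe $z(u_k)=0$ for all $k$. On a knot interval rescaled to $[0,1]$, this spline has the form
\[
\sum_{j=0}^{d-1}\alpha_j\,(x^j-\xi^{j-d}x^d).
\]
Suppose that the $\alpha_j$ are nonnegative and not all zero. The derivative at $\xi$ is $\sum_j\alpha_j(j-d)\xi^{j-1}<0$. The Taylor coefficient of order $l<d$ at $x=1$ is
\[
\sum_j\alpha_j\left[\binom jl-\xi^{j-d}\binom dl\right]<0.
\]
The same argument applies on the next interval with the signs reversed. By induction, $z'(u_k)\ne0$ for all $k$ and $z(b)\ne0$. Change the sign of $z$ if necessary, so that $z(b)<0$.

For $y$ in the box $Y=\prod_i[0,Cap_i]^N$, let $\hat s_i=Ly_i+Mz$. Then $\hat s_i(u_k)=y_{ik}$ and $\hat s_i(a)=0$. If $M$ is large, then $\hat s_i(b)<-1/\eta$ and $|w_i(u_k)|\ge Cap_i/\eta$ for all $i$, $k$ and $y\in Y$. Hence
\[
\theta_{ik}(y)=u_k-C_i'(y_{ik})-y_{ik}/w_i(u_k)
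\]
is continuous on $Y$. By Brouwer's theorem, some $y$ equals the projection of $y+\theta(y)$ onto $Y$. At this point $\theta_{ik}>0$ implies $y_{ik}=Cap_i$, and $\theta_{ik}<0$ implies $y_{ik}=0$. Taking $\lambda$ and $\mu$ to be the positive and negative parts of $\theta$ gives \eqref{eq:program} with $\rho=0$. The same sign conditions say that $y_{ik}$ is optimal for a price taker at the price $u_k-y_{ik}/w_i(u_k)$, which is within $\eta$ of $u_k$.

These prices are strictly increasing in $k$. A price taker's output cannot fall when the price rises, so pointwise monotonicity holds.
\end{proof}

Thus the conclusion of \cite[Theorem 3]{YC} fails for some optimal solutions, even on uniform meshes. Its proof passes from the controlled prices to all prices by a modulus of continuity that depends on the mesh.

From now on we impose full monotonicity, under which every feasible $\hat s$ is a profile. The B-spline basis on $[a,b]$ is the usual one, with repeated end knots. We use the following standard facts \cite{dB}.
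\begin{itemize}
\item[(B1)] A spline has nondecreasing coefficients if and only if its derivative has nonnegative coefficients.
\item[(B2)] Knot insertion replaces coefficients by convex combinations of them. Hence nonnegative coefficients remain so on restriction to a subinterval, and they give nonnegative Bernstein coefficients on each knot interval.
\item[(B3)] The coefficients are bounded by the supremum norm of the spline, times a constant that depends only on the degree.
\end{itemize}

We record two consequences of \eqref{eq:program}. Fix a firm and drop its index. Fix $p\in[a,b]$, and put $y=\hat s(p)$ and $c=C'(y)$. If $u\ge p$ is controlled and $y>0$, then $\hat s(u)\ge y$, $C'(\hat s(u))\ge c$ and $\mu_u\le\rho/y$. Since $w\ge0$,
\begin{equation}\label{eq:right}
\Bigl(u-c+\frac{\rho}{y}\Bigr)w(u)\ge y-\rho.
\end{equation}
In the same way, if $u\le p$ is controlled and $y<Cap$, then
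\begin{equation}\label{eq:left}
\Bigl(u-c-\frac{\rho}{Cap-y}\Bigr)w(u)\le y+\rho.
\end{equation}

\section{Duopolies with a Small Residual and No SFE}\label{sec:duopoly}

A firm at capacity refrains from withholding output only if demand and its rivals' supply respond strongly enough to the price. The program checks this using slopes at the controlled prices, which may exceed the average slope. To measure the excess, let $b_j(x)=\binom{d-1}{j}x^j(1-x)^{d-1-j}$ for $0\le j<d$. These polynomials sum to $1$, and each has integral $1/d$ over $[0,1]$. Define
\begin{equation}\label{eq:kappa}
\kappa=\max_{\pi}\ \min_{l}\ \sum_{j=0}^{d-1}\pi_j\,d\,b_j(\xi_l),
\end{equation}
where $\pi$ ranges over probability vectors. By the minimax theorem,
\[
\kappa=\min_{\omega}\ \max_j\ d\sum_{l=1}^r\omega_lb_j(\xi_l),
\]
where $\omega$ also ranges over probability vectors. For each $\omega$, the $d$ numbers in the last maximum have average $1$. Hence $\kappa\ge1$, and $\kappa=1$ if and only if there are weights $\omega_l\ge0$ such that
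\begin{equation}\label{eq:quad}
\sum_{l=1}^r\omega_lP(\xi_l)=\int_0^1P(x)\,dx\quad\text{for all polynomials $P$ of degree at most $d-1$.}
\end{equation}

For $0<\beta\le1$, let $\mathcal M_\beta$ be the duopoly with $[a,b]=[4,6]$, $D(p)=-p$, $Cap_1=6$, $Cap_2=3$, and
\[
C_1(q)=0,\qquad C_2(q)=4q+\tfrac12(\beta^{-1}-1)\max(q-1,0)^2.
\]
The price range starts at the larger initial marginal cost, as in \cite[Section 2]{YC}. Against a constant rival supply, the best offer of firm 2 is the solution $\varphi(p)$ of $q+C_2'(q)=p$:
\[
\varphi(p)=\begin{cases}p-4,&4\le p\le5;\\ 1+\beta(p-5),&5\le p\le6.\end{cases}
\]

\begin{prop}\label{prop:market}
If $\beta\ge1/5$, then $(s_1,s_2)=(6,\varphi)$ is an SFE of $\mathcal M_\beta$. If $\beta<1/5$, there is a $\delta>0$ such that $G_\delta(s)\ge\delta$ for every profile $s$. In particular, there is then no SFE.
\end{prop}

\begin{proof}
Let $\beta\ge1/5$. The profit of firm 2 is concave in its quantity and stationary at $\varphi(p)$. Firm 1 can only raise the price. The derivative of its profit at the new price $x$ is $q-x(1+\varphi'(x))\le6-x(1+\varphi'(x))\le0$. So $(6,\varphi)$ is an SFE.

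Now suppose that there are profiles $s^n$ with $G_{1/n}(s^n)<1/n$. We show that $\beta\ge1/5$. By Helly's theorem, a subsequence converges pointwise to a profile $s$. Let $E$ be the set of points of $(4,6)$ at which $s$ and all the $s^n$ are continuous. Its complement is countable. Passing to the limit, the gain \eqref{eq:gain} for $s$ is nonpositive whenever $p,x\in E$ and $0<q<Cap_i$. Letting $x$ tend to $p$ from either side gives, for almost every $p$,
\begin{align}
s_i(p)>0&\ \Longrightarrow\ s_i(p)\le(p-C_i'(s_i(p)))\,w_i(p),\label{eq:up}\\
s_i(p)<Cap_i&\ \Longrightarrow\ s_i(p)\ge(p-C_i'(s_i(p)))\,w_i(p).\label{eq:down}
\end{align}

If $s_2(4^+)>0$, then \eqref{eq:up} gives $w_2(p)\ge s_2(4^+)/(p-4)$ almost everywhere. This is impossible, since $W_2$ is monotone and bounded. So $s_2(4^+)=0$. Also $s_2\ge\varphi$ almost everywhere: where $s_2<\varphi$ we have $p-C_2'(s_2)>s_2$, which contradicts \eqref{eq:down} because $w_2\ge1$.

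Suppose that $s_1<6$ somewhere in $(4,6)$. For $p\in E$ close enough to $4$ and any $x\in E$ below $p$, the quantity $q$ of firm 1 lies in $(0,6)$. Thus $xq\le p\,s_1(p)$, which gives
\[
s_2(p)-s_2(x)+p-x\le s_1(p)\,\frac{p-x}{x}\le\frac32(p-x).
\]
Letting $x\downarrow4$ yields $s_2(p)\le(p-4)/2<\varphi(p)$ for all such $p$, a contradiction.

Therefore $s_1=6$ and $w_2=1$ on $(4,6)$. Now \eqref{eq:up} gives $s_2\le\varphi$ almost everywhere, so $s_2=\varphi$ on $(4,6)$ by monotonicity. Finally, \eqref{eq:up} for firm 1 gives $6\le p(1+\beta)$ for almost all $p\in(5,6)$. Hence $\beta\ge1/5$.
\end{proof}

For the program, the threshold for accepting $(6,\varphi)$ moves from $1/5$ to $1/(5\kappa)$. To show this, let $0<\eta<1$, and form the periodic mesh in which one interval of length $1$ is followed by $d$ intervals of length $\eta$. Scale it to have period $1/n$, let a long interval start at $4$, and call its restriction to $[4,6]$ the mesh $\tau^{n,\eta}$. The ratio of its longest to its shortest interval is $1/\eta$ for every $n$.

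\begin{thm}\label{thm:threshold}
Fix $d\ge2$ and a pattern, and consider the program for $\mathcal M_\beta$ with full monotonicity.
\begin{enumerate}
\item If $\beta>1/(5\kappa)$, there is an $\eta>0$ such that, for all large $n$, the program on $\tau^{n,\eta}$ has a feasible point with $\rho=O(1/n)$. These points converge uniformly to $(6,\varphi)$.
\item If $\beta<1/(5\kappa)$, no sequence of feasible points with $\rho+|\tau|\to0$, on any meshes, converges pointwise to $(6,\varphi)$.
\end{enumerate}
\end{thm}

\begin{proof}
For the first part, choose $\kappa'<\kappa$ with $\kappa'\ge1/2$ and $\beta\kappa'\ge1/5$. We start on the unscaled periodic mesh. A B-spline of degree $d-1$ is supported on $d$ consecutive intervals, and its integral is the length of its support divided by $d$. Let $B_j$, $0\le j<d$, be the one whose support consists of the long interval $[0,1]$, the $j$ short intervals after it, and the $d-1-j$ short intervals before it. Let $B_*$ be the one supported on the $d$ short intervals after $[0,1]$.

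As $\eta\to0$, $B_j\to b_j$ uniformly on $[0,1]$. Indeed, the B-spline recurrence on this interval has denominators at least $1$, and at $\eta=0$ it produces the Bernstein polynomials. The values of $B_*$ at the controlled prices in its support are positive and independent of $\eta$. Choose $M$ so that $MB_*\ge\kappa$ at these prices. With $\pi$ optimal in \eqref{eq:kappa}, put
\begin{equation}\label{eq:block}
g=\theta\Bigl(\sum_j d\,\pi_jB_j+MB_*\Bigr),\qquad \theta=\frac{1+d\eta}{1+(d-1+M)\eta}.
\end{equation}
The integral of $g$ is the period $1+d\eta$. Since $\theta\to1$, we can fix $\eta$ so small that $g\ge\kappa'$ at every controlled price in $[0,1+d\eta]$.

Now scale the mesh. For each integer $k$, let $g_k$ be the copy of $g$ attached to the long interval that starts at $4+k/n$. Let $\beta_k=1$ for $k\le n$ and $\beta_k=\beta$ for $k>n$. Define
\[
\hat s_1(p)=6,\qquad \hat s_2(p)=\int_4^p\sum_k\beta_kg_k(x)\,dx.
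\]
Full monotonicity holds by (B1) and (B2). Each $g_k$ is nonnegative, has integral $1/n$, and is supported within $1/n$ of $4+k/n$. So $\hat s_2=\varphi+O(1/n)$ uniformly, and $\hat s_2(6)\le3$ for large $n$.

For firm 2, take both multipliers to be zero. Since $w_2=1$, its residual is
\[
|\hat s_2(u)+C_2'(\hat s_2(u))-u|\le\beta^{-1}|\hat s_2(u)-\varphi(u)|=O(1/n).
\]
For firm 1, at controlled prices $u\le5$ we have $u\,w_1(u)\ge4(1+\kappa')\ge6$. At controlled prices $u>5$ we have $u\,w_1(u)\ge5(1+\beta\kappa')\ge6$. So $\lambda_{1u}=u-6/w_1(u)$ is nonnegative, and with $\mu_{1u}=0$ the constraints of firm 1 hold with zero residual.

For the second part, suppose that such a sequence exists, and fix $x\in(5,6)$. Apply \eqref{eq:right} to firm 1 with $p=5$. It gives $\hat s_2'(u)\ge6/x-1-o(1)$, uniformly over controlled $u\in[5,x]$. By (B2) and \eqref{eq:kappa}, the smallest value of $\hat s_2'$ at the controlled prices of a knot interval is at most $\kappa$ times its mean on that interval. Summing over the knot intervals in $[5,x]$ and passing to the limit gives
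\[
(6/x-1)(x-5)\le\kappa\,(\varphi(x)-\varphi(5))=\kappa\beta(x-5).
\]
Dividing by $x-5$ and letting $x\downarrow5$ yields $\kappa\beta\ge1/5$.
\end{proof}

If $\kappa>1$ and $1/(5\kappa)<\beta<1/5$, the optimal value on these meshes is therefore $O(|\tau|)$. This is the rate that \cite{YC} derives for markets with an equilibrium. Yet by Proposition \ref{prop:market}, every profile leaves some firm a gain that is bounded away from zero.

\section{A General Criterion for Certifying SFE}\label{sec:criterion}

Say that a degree and a pattern \emph{certify equilibrium} if the following holds in every market, under full monotonicity. For every sequence of meshes and feasible points with $\rho+|\tau|\to0$, and every $\delta>0$, we have $G_\delta(\hat s)\to0$. We have just seen that this requires $\kappa=1$. We now show that nothing more is needed.

\subsection{Bounding the Gain from Deviating}

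\begin{thm}\label{thm:main}
A degree $d\ge2$ and a pattern certify equilibrium if and only if there are nonnegative weights that satisfy \eqref{eq:quad}. In that case, every feasible point also satisfies
\begin{equation}\label{eq:rate}
G(\hat s,\tau_k)\le\Lambda\,(\rho+|\tau|),\qquad k=0,\dots,N,
\end{equation}
where $\Lambda$ depends only on the market.
\end{thm}

\begin{proof}
If no such weights exist, then $\kappa>1$, and Proposition \ref{prop:market} and Theorem \ref{thm:threshold} give a counterexample. Assume that they exist.

Fix a firm and drop its index. Put $h=|\tau|$ and $V=D'(a)-D'(b)$. For a union $J$ of consecutive knot intervals, let $Q_J$ be the composite rule obtained from \eqref{eq:quad}. It has nonnegative weights with sum $|J|$, and it integrates the derivatives of the splines exactly. Since $D'$ is monotone,
\begin{equation}\label{eq:Q}
\Bigl|Q_J(w)-\int_Jw\Bigr|\le hV.
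\end{equation}
Consider a deviation from $p$ to $x$, with $y=\hat s(p)$ and $c=C'(y)\ge0$. By convexity,
\[
\Gamma\le(x-p)y+(x-c)(q-y).
\]
Constants in $O(\cdot)$ below depend only on the market.

\emph{Raising the price.} Let $x>p$ and $p\le\tau_{N-1}$, and put $\Delta=y-q\in(0,y]$. If $y\le\rho$, then $\Gamma\le(b+c)\rho$. Otherwise put $A=x-c+\rho/y\le b+1$, so that
\[
\Gamma\le(x-p)y-A\Delta+\rho.
\]
There is a controlled price $u\in[p,p+2h]$, and \eqref{eq:right} shows that $u-c+\rho/y>0$. If $x\le p+2h$, then $A>-2h$, and so $\Gamma\le4h\,Cap+\rho$.

If $x>p+2h$, then $A>0$. Let $J$ be the union of the knot intervals contained in $[p,x]$, so that $|J|\ge x-p-2h$. By \eqref{eq:right}, $Aw\ge y-\rho$ at all controlled prices in $J$. With \eqref{eq:Q} this gives
\[
(y-\rho)|J|\le A\,Q_J(w)\le A\Delta+(b+1)hV.
\]
Again $\Gamma\le O(\rho+h)$.

\emph{Lowering the price.} Let $x<p$, so that $0<q-y\le Cap-y$. Let $t$ be the largest knot not exceeding $p$. Split $q-y=\Delta_1+\Delta_2$, where $\Delta_2=W(p)-W(\max(x,t))$. Then $\Gamma\le\Gamma_1+\Gamma_2$, with
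\[
\Gamma_1=(x-c)\Delta_1-\max(t-x,0)\,y,\qquad \Gamma_2=(x-c)\Delta_2.
\]
If $x\ge t$, then $\Gamma_1=0$. Otherwise put $A=x-h-c-\rho/(Cap-y)\le b$, so that
\[
\Gamma_1\le A\Delta_1-(t-x)y+h\,Cap+\rho.
\]
This is at most $O(\rho+h)$ if $A\le0$. If $A>0$, let $J$ be the union of the knot intervals that meet $(x,t)$. Then $[x,t]\subset J\subset[x-h,t]$. By \eqref{eq:left}, $Aw\le y+\rho$ at all controlled prices in $J$. Thus
\[
A\Delta_1\le A\,(Q_J(w)+hV)\le(y+\rho)(t-x+h)+bhV.
\]
So $\Gamma_1\le O(\rho+h)$ in every case. If $p$ is a knot, then $\Gamma_2=0$, and \eqref{eq:rate} follows.

\emph{Prices between knots.} It remains to show that $\Gamma_2\le o(1)$ as $\rho+h\to0$, uniformly for $p\le b-\delta$. Suppose not. Then along some sequence $p-c\ge\eta$ and $\Delta_2\ge\eta$, for a fixed $\eta>0$. In particular $Cap-y\ge\eta$. Let $I=[t,t']$ be the knot interval that contains $p$. By \eqref{eq:Q}, some controlled $u\in I$ has
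\[
w(u)\ge(\eta-hV)/h\to\infty.
\]

The Bernstein coefficients of $Cap-\hat s$ on $I$ are nonincreasing, and the last one is $Cap-\hat s(t')\ge0$. So all are nonnegative, and keeping only the first gives
\[
Cap-\hat s(u)\ge(1-\xi_r)^d\,(Cap-\hat s(t))\ge(1-\xi_r)^d\,\eta.
\]
Hence $\lambda_u\to0$, and the first constraint in \eqref{eq:program} yields
\[
u-C'(\hat s(u))\le\lambda_u+(Cap+\rho)/w(u)\to0.
\]
It follows that $C'(\hat s(u))\ge p-o(1)\ge C'(0)+\eta-o(1)$. By continuity of $C'$, eventually $\hat s(u)\ge\eta'$ for a fixed $\eta'>0$.

Now apply \eqref{eq:right} with $u$ in place of $p$. There are positive numbers $e\to0$ such that $w(v)\ge(\eta'-\rho)/(v-u+e)$ at all controlled prices $v\ge u$. Therefore
\[
Q_{[t',b]}(w)\ge(\eta'-\rho)\int_{t'}^b\frac{dv}{v-t'+2h+e}\to\infty,
\]
because $b-t'\ge\delta-h$. But \eqref{eq:Q} bounds the left side by $\sum_jCap_j+D(a)-D(b)+hV$. This contradiction completes the proof.
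\end{proof}

The theorem does not assume that an equilibrium exists, or that the program has been solved to optimality. It applies to any feasible point that a solver returns.

\subsection{The Number of Prices in a Knot Interval}

A rule with nodes $\xi_1,\dots,\xi_r$ assigns the value zero to $\prod_l(x-\xi_l)^2$. So \eqref{eq:quad} forces $2r\ge d$. Conversely, the Gauss--Legendre rule with $\lceil d/2\rceil$ nodes has positive weights and satisfies \eqref{eq:quad}. By Theorem \ref{thm:main}, \emph{the smallest pattern that certifies equilibrium has exactly $\lceil d/2\rceil$ points}. With $r=1$, the only possibility is $d=2$ and $\xi_1=1/2$.

One might hope to do better by adapting the positions to the mesh or to the market. This saves at most one price per interval.

\begin{prop}\label{prop:free}
Let $d\ge2r+3$, and use full monotonicity. There are $\beta<1/5$ and $\eta>0$, depending only on $d$ and $r$, such that the optimal value for $\mathcal M_\beta$ on $\tau^{n,\eta}$ is $O(1/n)$ for every choice of at most $r$ controlled prices in each knot interval.
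\end{prop}

\begin{proof}
Formula \eqref{eq:kappa} and its relation to \eqref{eq:quad} remain valid for any list of nodes in $[0,1]$. Use the list $0,\xi_1,\dots,\xi_r,1$. No rule with these nodes integrates $x(1-x)\prod_l(x-\xi_l)^2$, whose degree is at most $d-1$. So the value in \eqref{eq:kappa} exceeds $1$. It is continuous in $(\xi_1,\dots,\xi_r)\in[0,1]^r$, and hence has a minimum $\kappa_0>1$. Choose $\kappa'\in(1,\kappa_0)$ and $\beta=1/(5\kappa')$.

Repeat the construction \eqref{eq:block} with $M=\kappa_0$. For each long interval, choose $\pi$ to be optimal for its controlled prices together with its endpoints. The integral of $g$ does not depend on $\pi$. At these controlled prices, $g\ge\kappa_0-o(1)$ as $\eta\to0$, uniformly in their positions. The endpoint conditions give $d\pi_0\ge\kappa_0$ and $d\pi_{d-1}\ge\kappa_0$.

Consider a group of $d$ consecutive short intervals. For $1\le j\le d-2$, the differentiation formula for $B_j$ has both denominators at least $1$, so $|B_j'|\le d-1$. Since $B_j$ vanishes at both ends of its support, it is $O(\eta)$ on all short intervals. The B-splines sum to $1$. So on this group, $B_*$, the preceding copy of $B_{d-1}$ and the following copy of $B_0$ sum to $1-O(\eta)$. Each of the three has a coefficient of at least $\theta\kappa_0$.

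Thus, for small $\eta$, we have $\sum_kg_k\ge\kappa'$ at every controlled price. On $[4,5]$ only the $g_k$ with $\beta_k=1$ are nonzero. The rest of the proof of Theorem \ref{thm:threshold}(1) now applies unchanged.
\end{proof}

\section{Examples}\label{sec:examples}

\begin{example}
Take the market and mesh of \cite[Example 2]{YC}. The marginal costs are $10$ and $15$, the capacities are $80$ and $75$, and the knots are $0.05$ apart. Under pointwise monotonicity, Theorem \ref{thm:pointwise} with $\eta<0.025$ gives a solution with $\rho=0$ in which each firm offers its whole capacity at every controlled price above its marginal cost. In the equilibrium reported in \cite{YC}, the capacities are reached only at the prices $31.65$ and $40$.
\end{example}

\begin{example}
For the midpoint pattern,
\[
\kappa=\frac{d}{2^{d-1}}\binom{d-1}{\lfloor(d-1)/2\rfloor}.
\]
This equals $1$, $3/2$, $3/2$ and $15/8$ for $d=2,3,4,5$, and it grows like $\sqrt d$.

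For cubic splines, take $(\pi_0,\pi_1,\pi_2)=(0,1,0)$ and $M=12$ in \eqref{eq:block}. We have $B_1(1/2)=1-1/(2+2\eta)\ge1/2$, and $B_*$ takes the values $1/8$, $3/4$, $1/8$ at the short midpoints. With $\eta=1/41$ we get $\theta=4/5$, so $g\ge6/5$ at all midpoints of its period. Hence the cubic program for $\mathcal M_{1/6}$ has optimal value $O(|\tau|)$ on meshes with length ratio $41$, although this market has no SFE.
\end{example}

In the last example the residual is small but not shown to vanish, and a capacity constraint binds. With quartic splines the method can fail with zero residual, slack capacities and nearly equal interval lengths.

\begin{thm}\label{thm:quartic}
Consider two firms with zero costs and capacities $7$, with $D(p)=-p^2/2$ on $[1,2]$. This market has an SFE. Use quartic splines, midpoints and full monotonicity. There are meshes with $|\tau|\to0$ and length ratio at most $4$, and solutions with $\rho=0$ on them, that converge uniformly to a smooth profile $s^*$ with $G(s^*,p)>0$ for every $p\in(1,2)$.
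\end{thm}

\begin{proof}
For a symmetric profile, the first order condition is $s=p(s'+p)$. It is solved by $s^\circ(p)=5p-p^2$, which increases from $4$ to $6$. Along a deviation from $p$, the derivative of profit at the price $x$ is $q-s^\circ(x)$. This is positive for $x<p$ and negative for $x>p$, so $(s^\circ,s^\circ)$ is an SFE.

Let $\ell=2^{1/n}=1+6\nu$. Take the knots $\ell^j(1+k\nu)$ for $j\ge0$ and $k\in\{0,1,3,5\}$. On $[1,2]$, their length ratio is at most $4$. Let $U$ be the space of quartic splines $f$ on $[1,\infty)$ with $f(1)=0$ and $uf'(u)=f(u)$ at every midpoint $u$. Adding a member of $U$ to $s^\circ$ preserves the first order condition at the midpoints. We seek members of $U$ with bounded derivatives whose limit violates $pf'=f$.

On an interval with left end $t$ and midpoint $u$, the leading coefficient enters the midpoint condition with the factor $(u-t)^3(3u+t)>0$. So $f$ is determined by its first three derivatives at $1$, and these are arbitrary. Put $v(x)=f(1+\nu x)/\nu$, and use $(v'(0),v''(0),v'''(0)/2)$ as coordinates on $U$. On $[0,6]$, the knots of $v$ are $0,1,3,5,6$, and the midpoint condition reads $(1+\nu x)v'=\nu v$. For given coordinates, the four pieces of $v$ depend smoothly on $\nu$ near $0$.

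The mesh is invariant under multiplication by $\ell$, and the function $p\mapsto p$ satisfies the midpoint conditions. Hence
\[
(Sf)(p)=\bigl(f(\ell p)-f(\ell)\,p\bigr)/\ell
\]
maps $U$ into itself. The coordinates of $Sf$ are
\[
\bigl(v'(6)-\nu v(6)/\ell,\ \ \ell v''(6),\ \ \ell^2v'''(6)/2\bigr),
\]
so the matrix $S_\nu$ of $S$ is smooth in $\nu$.

At $\nu=0$, the function $z=v'$ is a cubic spline that vanishes at the midpoints. Across an interval of length $L$, the vector $(z,z',z''/2)$ is multiplied by $-A_L$, where
\[
A_L=\begin{pmatrix}7&3L&L^2\\ 24/L&11&4L\\ 24/L^2&12/L&5\end{pmatrix},\qquad \det A_L=1.
\]
Thus $S_0=A_1A_2A_2A_1$. Starting from $(8,0,-45)$, the successive vectors are
\[
(-11,-12,33),\quad(17,0,-27),\quad(-11,12,33),\quad(8,0,-45).
\]
So $1$ is an eigenvalue of $S_0$. If it were not simple, then $\det S_0=1$ would force the trace to be $3$. But the factors have positive entries, so the trace is at least $7^4$. For this eigenvector, Simpson's rule gives
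\[
v(6)=\int_0^6z=\tfrac16\,(-3+12+12-3)=3.
\]

A simple eigenvalue and its eigenvector vary smoothly. So for large $n$ there is an $f\in U$ with $Sf=\gamma f$, whose coordinates are $(8,0,-45)+O(\nu)$. Here $\gamma=1+6\sigma\nu+O(\nu^2)$ for a real constant $\sigma$. With $F(p)=f(p)/p$, the eigenvalue equation becomes
\begin{equation}\label{eq:recursion}
F(\ell p)=\gamma F(p)+F(\ell),\qquad F(\ell)=3\nu+O(\nu^2).
\end{equation}
On $[1,\ell]$ we have $F=O(\nu)$ and $pF'=f'-F=O(1)$. Also $\gamma^k=\ell^{\sigma k}(1+O(\nu))$ uniformly for $k\le n$. Iterating \eqref{eq:recursion} gives, for $p\in[1,\ell]$ and $j<n$,
\[
F(\ell^jp)=\frac12\sum_{k<j}(\ell^{k+1}-\ell^k)\,(\ell^k)^{\sigma-1}+O(\nu).
\]
This is a Riemann sum. So $F$ converges uniformly on $[1,2]$ to $F^*(p)=\frac12\int_1^pt^{\sigma-1}dt$. Differentiating \eqref{eq:recursion} shows that $pF'$ is multiplied by $\gamma$ in each period. Hence $f'=F+pF'$ is bounded on $[1,2]$, uniformly in $n$.

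The B-spline coefficients of the linear function $(s^\circ)'=5-2p$ are values that it takes in $[1,2]$, so they are at least $1$. By (B1) and (B3), there is an $\alpha>0$, independent of $n$, such that $\hat s=s^\circ+\alpha f$ is fully monotone with $4\le\hat s\le13/2$. Giving this spline to both firms, with zero multipliers, solves the program with $\rho=0$. The uniform limit is $s^*=s^\circ+\alpha pF^*$, and
\[
s^*-p\bigl((s^*)'+p\bigr)=-\frac{\alpha}{2}\,p^{\sigma+1}<0.
\]
The left side is the derivative of a firm's profit with respect to the price. Since the capacities are slack, either firm gains by lowering the price slightly from any $p\in(1,2)$.
\end{proof}

\section{Conclusions}

Yu and Campos-N\'a\~nez recommended quadratic splines with full monotonicity on practical grounds. Our results show that, with one price at a fixed interior position in each knot interval and with arbitrary meshes, this choice at the midpoints is the only version of their program whose residual certifies equilibrium. Pointwise monotonicity makes the optimal value zero in every market. With full monotonicity and degree $d$, a fixed pattern needs $\lceil d/2\rceil$ prices per interval, and the Gauss points attain this bound. Adapting the positions saves at most one price per interval.

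Two questions are not settled here. Our counterexamples under full monotonicity use nonuniform meshes, so the lower bounds do not apply to a method restricted to equally spaced knots. Also, Theorem \ref{thm:main} says what follows from a small residual. It does not assert that the fully monotone program has a small optimal value in every market with an SFE.

\end{document}
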